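# Hellinger-guarded UCB: The exact price of a wrong reward model in the stochastic multi-armed bandit problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that attain the Lai–Robbins bound rely on a model for the rewards, and their regret can be polynomial when the model is slightly wrong. We determine how much of this fragility is unavoidable. For a compact model inside a class of laws with bounded second moment, we give a formula for the smallest regret exponent that a policy optimal on the model can have at each instance. One policy, a UCB rule guarded by a Hellinger goodness-of-fit test, attains this exponent at all instances at once. It has the Lai–Robbins constant when the model is right, and the optimal nonparametric constant when the model is wrong for every arm. Polynomial regret is forced only if some sub-optimal arm follows the model. If that arm departs visibly from the model by Hellinger distance $h$, the polynomial growth lasts about $h^{-2}$ rounds. The same policy has the optimal worst-case exponent on small Hellinger balls and on the whole class. For batches of $L$ impressions modelled as binomial, the optimal worst-case regret is $T^{\max\{1/2,\,1-1/L\}+o(1)}$.

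**Keywords:** Multi-armed bandit problem, Upper Confidence Bound, Hellinger distance, Model misspecification

## 1 Introduction

### 1.1 Stochastic multi-armed bandit problem

An instance is a vector $\nu=(\nu_1,\dots,\nu_K)$ of reward laws, with $K\ge2$. In each round a policy, which does not know the horizon, pulls one arm and receives an independent draw from its law. Write $m(P)$ for the mean of $P$, and put $\mu_a=m(\nu_a)$, $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$. If $N_a(T)$ counts the pulls of arm $a$ in $T$ rounds, the regret is
$$R_T(\nu)=\sum_a\Delta_a\,\mathbb E_\nu N_a(T).$$
Lai and Robbins [2] and Burnetas and Katehakis [3] proved the following bound.

**Theorem 1.1.** If a policy has $R_T\le T^{o(1)}$ at every instance with arms in a class $\mathcal F$, then for each $\nu\in\mathcal F^K$ and each sub-optimal arm $j$,
$$\liminf_{T\to\infty}\frac{\mathbb E_\nu N_j(T)}{\log T}\ge\frac1{\inf\{KL(\nu_j,P):P\in\mathcal F,\ m(P)>\mu^*\}}.$$
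The hypothesis is needed only at $\nu$ and at the instances in which $\nu_j$ is replaced by such a $P$.

KL-UCB attains this bound for one-parameter exponential families [4]. Honda and Takemura [5] attained it for bounded rewards, and Agrawal, Juneja and Koolen [6] under a moment bound. Liu, Wang, Buccapatnam and Shroff [7] used the Hellinger distance to obtain a closed-form index. Yang, Wang and Mullhaupt [1] proposed Hellinger-UCB for exponential families, motivated in part by the fact that this distance controls total variation from both sides. Each of these guarantees assumes that the class given to the policy is correct.

### 1.2 Wrong reward models

The cold-start application in [1] treats aggregated clicks as binomial, which fails if clicks within a batch are correlated. In estimation, the Hellinger distance is the classical remedy for such errors. Beran [8] showed that minimum Hellinger distance estimators are efficient at the model and also stable near it. We ask whether a bandit policy can have both properties, and what efficiency must cost away from the model.

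The closest work is by Fan and Glynn [9]. They showed that optimized policies have heavy regret tails and that optimized UCB rules can have polynomial regret under slight misspecification. They restored robustness by exploring more, which gives up the Lai–Robbins constant. Panda and Agrawal [10] studied regret tails for nonparametric classes. Ashutosh et al. [11] and Hadiji and Stoltz [12] showed that logarithmic regret is incompatible with an unknown scale or range. Agrawal et al. [13] treated a known level of contamination.

We compute the exact price of keeping the Lai–Robbins constant, or any weaker guarantee. To our knowledge this price was not known, nor was it known that one policy can be the most robust at all instances simultaneously. The main contribution is this policy and its analysis.

Several ingredients are borrowed. The pointwise lower bound adapts the change-of-measure argument of [9], where sums of ratios of divergences already appear. Testing a model and switching algorithms on rejection appears in [14, 15]. Likelihood tests on slowly refined partitions go back to Tusnády [16], and the truncated mean index is from [17].

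## 2 Setup And Notations

Convergence of laws means weak convergence. Let $\mathcal D$ be a closed convex set of laws on $\mathbb R$ with $\int x^2dP\le B$. It contains the true reward laws. The *model* is a nonempty closed set $\mathcal M\subset\mathcal D$. Put $\bar\mu=\max_{\mathcal M}m$, and assume that some law in $\mathcal D$ has mean above $\bar\mu$. Both sets are compact, and $m$ is continuous on them.

The Hellinger distance is the metric given by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. It satisfies $2H^2\le KL$. Both $H$ and $KL$ are jointly lower semicontinuous. For $\mathcal F\in\{\mathcal M,\mathcal D\}$ let
$$I_{\mathcal F}(Q,x)=\inf\{KL(Q,P):P\in\mathcal F,\ m(P)\ge x\},$$
with $\inf\emptyset=\infty$. By compactness this is positive when $x>m(Q)$. If $x<\max_{\mathcal D}m$, then $I_{\mathcal D}$ is unchanged when the constraint is made strict: mix $P$ with a small amount of a law of larger mean.

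**Definition 2.1.** A *guarantee* is a continuous function $J:\mathcal M\times\mathbb R\to[0,\infty)$ that is nondecreasing in $x$, is positive exactly when $x>m(Q)$, and satisfies $J\le I_{\mathcal M}$. A policy *meets* $J$ if, for all $\nu\in\mathcal M^K$ and all sub-optimal $j$,
$$\limsup_{T\to\infty}\frac{\mathbb E_\nu N_j(T)}{\log T}\le\frac1{J(\nu_j,\mu^*)}.$$

The main case is that $I_{\mathcal M}$ is finite and continuous for $x\le\bar\mu$, and
$$J(Q,x)=I_{\mathcal M}(Q,x\wedge\bar\mu)+(x-\bar\mu)_+ .$$
A policy meeting this $J$ is called *efficient*. It attains the bound of Theorem 1.1 on $\mathcal M$ whenever $\mu^*<\bar\mu$.

This case covers any one-parameter exponential family $\{P_y\}$ whose mean $y$ ranges over a compact interval. For binomial and Poisson laws the interval may start at $0$. Here $J(P_y,x)=d(y,x):=KL(P_y,P_x)$ for $y<x\le\bar\mu$. Weaker guarantees include $d/\Lambda$ with $\Lambda\ge1$, and the Hellinger-UCB constant $-c^{-1}\log(1-H^2)$ with $c\ge1/2$.

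**Definition 2.2.** For $P\in\mathcal D$ and $x\in m(\mathcal M)$, put $\kappa(P,x)=0$ if $P\in\mathcal M$ and $m(P)\le x$. Otherwise put
$$\kappa(P,x)=\inf_{Q\in\mathcal M,\ m(Q)<x}\frac{KL(Q,P)}{J(Q,x)}.$$
For an instance $\nu$, define
$$\kappa_j(\nu)=\begin{cases}\sum_{a\ne j}\kappa(\nu_a,\mu_j),&\nu_j\in\mathcal M,\\ \infty,&\nu_j\notin\mathcal M,\end{cases}\qquad\gamma(\nu)=\max_{j:\Delta_j>0}\big(1-\kappa_j(\nu)\big)_+,\tag{2.1}$$
with $\gamma=0$ if all arms are optimal. Finally, let
$$\kappa_*=1\wedge\inf\Big\{\frac{I_{\mathcal D}(Q,x)}{J(Q,x)}:Q\in\mathcal M,\ x\in m(\mathcal M),\ x>m(Q)\Big\}.$$

Informally, $T^{-\kappa(P,x)}$ is the probability that an arm with law $P$ imitates a model law of mean below $x$ for as long as the guarantee allows it to be sampled. A policy is trapped on arm $j$ when every other arm does so. Arm $j$ itself is sampled too often to imitate anything, so it must really follow the model.

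Fix nested finite partitions $\Pi_1,\Pi_2,\dots$ of $\mathbb R$ into intervals, with $|\Pi_n|=O(\log(n+1))$. Require that the largest diameter of a cell meeting any given bounded set tends to $0$. Slowly refined dyadic partitions will do. Write $KL_n$ and $H_n$ for the divergences between restrictions to $\Pi_n$, and set
$$r_n=(|\Pi_n|+3)\log(n+1).$$
If $\hat P_n$ is the empirical law of $n$ draws from $P$, the method of types [18] gives, for $x\ge0$,
$$\mathbb P\big(nKL_n(\hat P_n,P)>x+r_n\big)\le(n+1)^{|\Pi_n|}e^{-x-r_n}=(n+1)^{-3}e^{-x}.\tag{2.2}$$

## 3 The Hellinger-guarded UCB Algorithm

### 3.1 Main algorithm

Consider an arm with rewards $X_1,\dots,X_n$ and empirical law $\hat P_n$. We say that it *fits* if some $\hat Q_n\in\mathcal M$ satisfies
$$H_n^2(\hat P_n,\hat Q_n)\le r_n/n .$$
In that case fix one such $\hat Q_n$ as a function of the cell counts. Define the confidence sets
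$$C_n(x)=\{P\in\mathcal D:\ nKL_n(\hat P_n,P)\le x+r_n\}.$$
With $\sup\emptyset=-\infty$, the *safe index* is
$$U^{\mathcal D}_n(t)=\sup\{m(P):P\in C_n(\log t)\}.$$
For an arm that fits, put $V_n(t)=\sup\{x:nJ(\hat Q_n,x)\le\log t\}$. The *model index* is
$$U_n^{\mathcal M}(t)=\max\Big\{V_n(t),\ \sup_{P\in C_n(\log t)\cap\mathcal M}m(P),\ \sup_{P\in C_n(\kappa_*\log t)}m(P)\Big\}.$$
The first term gives the optimal exponent at each instance. The second controls the regret on the model, and the third controls the worst case. Well-sampled arms use the closed-form index
$$W_n(t)=\frac1n\sum_{i\le n}X_i\,\mathbb I\Big\{|X_i|\le\sqrt{\tfrac{Bn}{3\log t}}\Big\}+7\sqrt{\frac{B\log t}{n}}.$$

**Algorithm 1 (HG-UCB).** In round $t=1,2,\dots$:

1. If some arm has fewer than $g(t)=1+\sqrt{\log t}$ pulls, pull it and end the round. Such a round is *forced*.
2. Otherwise call the round a *model round* if every arm fits, and a *safe round* if not.
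3. Give an arm with $n>\log^2t$ pulls the index $W_n(t)$. Give every other arm the index $U_n^{\mathcal M}(t)$ in a model round and $U_n^{\mathcal D}(t)$ in a safe round.
4. Pull an arm with the largest index.

One arm that fails the test suspends the model for all arms. This is why inferior arms also contribute to the sum in (2.1).

### 3.2 Optimality of Hellinger-guarded UCB

The proofs are in Appendix A.

**Theorem 3.1.** If a policy meets $J$ and $\gamma(\nu)>0$, then $R_T(\nu)\ge T^{\gamma(\nu)-o(1)}$.

**Theorem 3.2.** HG-UCB has the following properties.

(a) It meets $J$.

(b) $R_T(\nu)\le T^{\gamma(\nu)+o(1)}$ for every $\nu\in\mathcal D^K$.

(c) If $\nu\in\mathcal D^K\setminus\mathcal M^K$ and $\kappa_j(\nu)>1$ for every sub-optimal $j$, then
$$\limsup_{T\to\infty}\frac{R_T(\nu)}{\log T}\le\sum_{j:\Delta_j>0}\frac{\Delta_j}{I_{\mathcal D}(\nu_j,\mu^*)}.$$

Part (c) applies whenever no arm follows the model. If also $\mu^*<\max_{\mathcal D}m$, no policy satisfying (b) has a smaller constant. Indeed, $\gamma$ vanishes at $\nu$ and at all the alternatives used in Theorem 1.1. So at these instances HG-UCB does as well as an optimal policy that never trusted the model.

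Pointwise results for a test-and-switch rule can conceal poor behaviour near the model. The next results show that HG-UCB also has the optimal exponents in uniform senses.

**Theorem 3.3.** (a) Let $\mathcal N\subset\mathcal D^K$ be compact, with a unique optimal arm at each of its instances. Then HG-UCB has
$$\sup_{\nu\in\mathcal N}R_T(\nu)\le T^{\sup_{\mathcal N}\gamma+o(1)}.$$
By Theorem 3.1, a positive exponent here cannot be improved.

(b) For all $T\ge2$ and $\nu\in\mathcal D^K$, HG-UCB has
$$R_T(\nu)\le14\sqrt{BKT\log T}+2\sqrt B\Big[K\big(\log^2T+\sqrt{\log T}+4\big)+\sum_{t\le T}t^{-\kappa_*}\Big].$$
Every policy that meets $J$ has $\sup_{\mathcal D^K}R_T\ge T^{\max\{1/2,\,1-\kappa_*\}-o(1)}$.

The following is a bandit counterpart of Beran's theorem.

**Corollary 3.4.** Let $\nu\in\mathcal M^K$ have a unique optimal arm, and let $\mathcal N_h=\{\nu'\in\mathcal D^K:\max_aH(\nu'_a,\nu_a)\le h\}$. For each $\delta>0$ there is $h>0$ such that HG-UCB has $\sup_{\mathcal N_h}R_T=O(T^\delta)$. If $\mathcal M$ is an exponential family as in Section 2, there is $h>0$ with $\sup_{\mathcal N_h}R_T=O(\log T)$.

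The exponent $\gamma$ jumps when a sub-optimal arm enters the model. The last theorem describes the transition. The divergence $KL$ sets the probability of a trap, and the Hellinger distance sets its duration.

**Theorem 3.5.** Let $\nu$ have distinct means, let $j$ be sub-optimal with $\kappa_j(\nu)<1$, and let $s>0$. Obtain $\nu^T$ from $\nu$ by replacing $\nu_j$ with $P_T\in\mathcal D$, where $H^2(P_T,\nu_j)\le T^{-s+o(1)}$. Then every policy that meets $J$ has
$$\mathbb E_{\nu^T}N_j(T)\ge T^{(s\wedge1)(1-\kappa_j(\nu))-o(1)}.$$
Suppose also that the departure is visible, meaning that $H_k^2(P_T,\mathcal M)\ge T^{-s-o(1)}$ for some fixed $k$. Then HG-UCB attains this exponent.

## 4 Examples

From here to the conclusion, $J$ is the efficient guarantee.

### 4.1 Setting 1: Poisson model

For Poisson rewards, the Hellinger-UCB index of [1] is $(\sqrt{\hat\mu}+\sqrt{2c\log t/n})^2$, where $\hat\mu$ is the empirical mean.

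**Proposition 4.1.** Let two arms take values in $\{0,1,2,\dots\}$, with $\mu_1>\mu_2>0$ and $\nu_1(0)>0$. Poisson Hellinger-UCB has
$$R_T\ge T^{\,1-2c\log(1/\nu_1(0))/\mu_2-o(1)}.$$
The same holds for Poisson KL-UCB with $2c$ replaced by $1$.

*Proof.* Fix $0<y<\mu_2$. A random walk with positive drift stays positive with positive probability, so with some probability $q>0$ all running means of arm 2 exceed $y$. Let $n=\lceil2c\log T/y\rceil$. If the first $n$ rewards of arm 1 are zero, its index after $n$ pulls is at most $y$ until time $T$. On both events it is not pulled again, so $R_T\ge\Delta_2(T-n)\,q\,\nu_1(0)^n$. Let $y\uparrow\mu_2$. For KL-UCB the index after $n$ zeros is $(1+o(1))\log t/n$, and the argument is the same. ∎

If the arms really are Poisson, this exponent is $1-2c\mu_1/\mu_2$. Hence the logarithmic bound stated in [1, Theorem 3.1] for all $c>1/4$ fails when $c<1/2$ and the means are close.

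If the arms are geometric with means $3$ and $2$, then KL-UCB, and Hellinger-UCB with $c\le1/2$, have regret at least $T^{1-\log2-o(1)}$. For any $\mathcal D$ containing these laws, HG-UCB has logarithmic regret there and remains efficient on the Poisson model.

### 4.2 Setting 2: Gaussian model

Let $\mathcal M=\{N(y,1):y_-\le y\le y_+\}$. Take $\nu_2=N(\mu_2,1)\in\mathcal M$ and $\nu_1=N(\mu_2+\Delta,\sigma^2)$, with $\Delta>0$ and $\ell=\mu_2-y_->0$. The infimum in Definition 2.2 is attained at $y_-$, so
$$\gamma(\nu)=\Big(1-\frac{(\ell+\Delta)^2/\sigma^2+\sigma^{-2}-1+\log\sigma^2}{\ell^2}\Big)_+.$$
If instead both arms have variance $\sigma^2\ne1$, the regret of HG-UCB is logarithmic.

### 4.3 The role of compactness

Corollary 3.4 fails for Gaussian laws with unrestricted means, whatever the policy.

**Proposition 4.2.** Let $\{P_y\}$ be a one-parameter exponential family and let $\mu_1>\mu_2$. Suppose $d(y,\mu_2)$ is unbounded over $y<\mu_2$. Then arbitrarily close to $P_{\mu_1}$, in Hellinger distance and in mean, there is a law $P$ with the following property. Every policy attaining the Lai–Robbins bound on the whole family has regret $T^{1-o(1)}$ at $(P,P_{\mu_2})$.

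*Proof.* Choose $y_k<\mu_2$ with $d(y_k,\mu_2)\ge k^2$. Convexity of $d(\cdot,\mu_2)$ gives $\log(1+|y_k|)=o(d(y_k,\mu_2))$. Put $w_k=\epsilon2^{-k}/(1+|y_k|)$ and
$$P=\Big(1-\sum_kw_k\Big)P_{\mu_1}+\sum_kw_kP_{y_k}.$$
This law is integrable because the family is stochastically increasing. It tends to $P_{\mu_1}$ in both senses as $\epsilon\to0$. Also $KL(P_{y_k},P)\le\log(1/w_k)=o(d(y_k,\mu_2))$, so $\kappa(P,\mu_2)=0$. The proof of Theorem 3.1 uses neither compactness nor the moment bound, and gives the claim. ∎

## 5 Application: Batched clicks in cold start

### 5.1 Binomial distribution assumption

Suppose one pull shows an article $L\ge2$ times and returns the number of clicks. Let $\mathcal D$ be all laws on $\{0,\dots,L\}$, and let $\mathcal M=\{\mathrm{Bin}(L,p):0\le p\le\bar p\}$ with $0<\bar p<1$.

Write $kl$ for the Bernoulli divergence. For $Q=\mathrm{Bin}(L,p)$ and $p<q\le\bar p$ we have $J(Q,Lq)=L\,kl(p,q)$. Mapping a count $X$ to a Bernoulli$(X/L)$ variable shows that $I_{\mathcal D}(Q,Lq)\ge kl(p,q)$. Equality holds at $p=0$, witnessed by the fully correlated law $G_q=(1-q)\delta_0+q\delta_L$. Thus $\kappa_*=1/L$, and the best worst-case regret of an efficient policy is
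$$T^{\max\{1/2,\,1-1/L\}+o(1)}.$$
Applying Theorem 3.3 to $J/\Lambda$ gives the whole trade-off. Worst-case regret $T^{1/2+o(1)}$ is compatible with $\Lambda\ge1$ times the Lai–Robbins number of pulls if and only if $\Lambda\ge L/2$.

### 5.2 Comparison of the policies

Take two articles with click rates $1>p_1>p_2>0$, where $p_2\le\bar p$. The only model law with finite divergence from $G_{p_1}$ is $\delta_0$. So at $(G_{p_1},\mathrm{Bin}(L,p_2))$,
$$\gamma=\Big(1-\frac{\log(1-p_1)}{L\log(1-p_2)}\Big)_+.$$
For $L=10$, $p_1=0.1$ and $p_2=0.05$ this is about $0.79$. The table assumes $\gamma>0$ and $p_1\le\bar p$. Its lower bounds follow from the run of zeros used in Proposition 4.1.

| True rewards | Binomial KL-UCB | HG-UCB |
|---|---|---|
| Both binomial | Lai–Robbins constant | Lai–Robbins constant |
| Both fully correlated | at least $T^{\gamma-o(1)}$ | $O(\log T)$, optimal constant for $\mathcal D$ |
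| Only the best fully correlated | at least $T^{\gamma-o(1)}$ | $T^{\gamma+o(1)}$, optimal |

To pass between the last two rows, give arm 2 the law $(1-\eta)\mathrm{Bin}(L,p_2)+\eta G_{p_2}$ with $\eta=T^{-s/2}$. Its Hellinger distance to $\mathrm{Bin}(L,p_2)$ is $O(\eta)$. The functional $\mathrm{Var}-m(1-m/L)$ is Lipschitz in $H$, vanishes on $\mathcal M$, and equals $\eta L(L-1)p_2(1-p_2)$ at this law. So the distance to $\mathcal M$ is of order $\eta$. By Theorem 3.5, the best regret of an efficient policy is
$$\min\{T,\eta^{-2}\}^{\gamma}\,T^{o(1)}.$$

## 6 Conclusion

A regret guarantee on a model determines a smallest possible regret exponent at every instance outside it. One policy attains all these exponents, together with the worst-case ones. For a parametric model, efficiency costs nothing to first order at instances where every arm is misspecified.

The results concern independent rewards, and the polynomial rates are exact up to factors $T^{o(1)}$. HG-UCB solves optimization problems over $\mathcal M$ and $\mathcal D$, and we do not claim the low latency of a closed-form index. Dependent rewards and models that link the arms remain to be treated.

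## A Proofs of the theorems

The supporting lemmas are in Appendix B.

### A.1 Proof of Theorem 3.1

Let $\tau$ be a bounded stopping time and $E$ an event determined by the first $\tau$ rounds. The chain rule and data processing give [19, 20]
$$\mathbb P_\lambda(E)\log\frac1{\mathbb P_\nu(E)}\le\log2+\sum_a\mathbb E_\lambda[N_a(\tau)]\,KL(\lambda_a,\nu_a).\tag{A.1}$$

Fix a sub-optimal $j$ with $\kappa_j=\kappa_j(\nu)<1$, and fix $\epsilon>0$. Let $S$ be the set of arms with $\nu_a\notin\mathcal M$ or $\mu_a>\mu_j$. Note that $j\notin S$. For $a\notin S$ put $\lambda_a=\nu_a$. For $a\in S$ choose $\lambda_a\in\mathcal M$ with mean below $\mu_j$, so that
$$\sum_{a\in S}\frac{KL(\lambda_a,\nu_a)}{J(\lambda_a,\mu_j)}\le\kappa_j+\epsilon.$$
Then $\lambda\in\mathcal M^K$, and its best mean is $\mu_j$.

Take $\tau=T$ and $E=\{\sum_{a\in S}N_a(T)\le T/2\}$. Since the policy meets $J$, Markov's inequality gives $\mathbb P_\lambda(E)\to1$, and the right side of (A.1) is at most $(\kappa_j+\epsilon+o(1))\log T$. Arms outside $S$ have gap at least $\Delta_j$ under $\nu$. Therefore
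$$R_T(\nu)\ge\tfrac12\Delta_jT\,\mathbb P_\nu(E)\ge T^{1-\kappa_j-\epsilon-o(1)}.$$
Let $\epsilon\to0$ and maximize over $j$. ∎

### A.2 Decomposition of the pulls

Give each arm an infinite i.i.d. sequence of rewards, independently across arms. A subscript $(a,n)$ refers to the first $n$ rewards of arm $a$. Put
$$Z_a=\#\{n:\nu_a\notin C_{a,n}(0)\},\qquad p_{a,n}=\mathbb P(\text{the first $n$ rewards of arm $a$ fit}).$$
By (2.2), $\mathbb EZ_a\le1$, and
$$\mathbb P\big(\exists n\ge g(t):\nu_a\notin C_{a,n}(x)\big)\le e^{-x}/g(t)^2.\tag{A.2}$$

Call round $t$ *regular* if it is not forced and
$$\mu_a\le W_{a,n}(t)\le\mu_a+14\sqrt{B\log t/n}\qquad\text{for all $a$ and all }n\le t.$$
Each arm has at most $g(T)+1$ forced pulls. By Lemma B.1, the expected number of irregular rounds up to $T$ is therefore at most $K(\sqrt{\log T}+4)$.

Fix an optimal arm $*$. Call a regular round *good* if $\nu_*\in C_{*,n}(\log t)$ for all $n\ge g(t)$. By (A.2), the expected number of rounds up to $T$ that are not good is $O(\sqrt{\log T})$, uniformly in $\nu$. We use three facts.

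**(F1)** In a good safe round the pulled arm has index at least $\mu^*$, because arm $*$ does. If $\nu_*\in\mathcal M$, the same holds in a good model round.

**(F2)** For $\epsilon>0$ and $T\ge2$, at most $C_\epsilon\log T+Z_j$ regular rounds $t\le T$ pull $j$ with index at least $\mu_j+\epsilon$. The constant $C_\epsilon$ does not depend on $\nu$.

Indeed, each such pull has a different count $n$. For the indices $U$ the claim follows from Lemma B.4. For the index $W$ we need $\log^2t<n\le196B\epsilon^{-2}\log t$. This also shows that $W$ accounts for only a bounded number of these rounds.

**(F3)** Let $F_a(t,y)$ be the event that, for some $n\ge g(t)$, the first $n$ rewards of arm $a$ fit and
$$V_{a,n}(t)<y\qquad\text{or}\qquad\big(n>\log^2t\ \text{ and }\ \mu_a<y\big).$$
The expected number of regular model rounds $t\le T$ that pull $j$ with index below $y$ is at most
$$\Sigma_j(T,y)=\sum_{n\le T}p_{j,n}\prod_{a\ne j}\mathbb P\big(F_a(n,y)\big).$$

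To see this, suppose such a round $t$ pulls $j$ when its count is $n$. Every arm fits and has index below $y$, so $F_a(t,y)$ holds for all $a\ne j$. These events decrease in $t$, and $t\ge n$, so $F_a(n,y)$ holds. Each $n$ occurs at most once, and the reward sequences are independent.

**Proposition A.1.** Let $j$ be sub-optimal at $\nu\in\mathcal D^K$, and let $\theta=0$ or $0<\theta<\kappa_j(\nu)$. There are $y\in(\mu_j,\mu^*)$, a neighbourhood $\mathcal V$ of $\nu$ and a constant $C$ such that, under every $\nu'\in\mathcal V$ and for all $T\ge2$,
$$\mathbb E_{\nu'}N_j(T)\le C\log T+\Sigma_j(T,y),\qquad\Sigma_j(T,y)\le\begin{cases}C\sum_{n\le T}p_{j,n}n^{-\theta},&\nu_j\in\mathcal M,\\ C,&\nu_j\notin\mathcal M.\end{cases}$$

*Proof.* Take $y=\mu_j+\epsilon$ with $0<\epsilon<\Delta_j/2$. Choose $\mathcal V$ so that every mean moves by less than $\epsilon/2$. Then $y$ lies below the best mean of $\nu'$, and at least $\epsilon/2$ above the mean of $\nu'_j$. Facts (F1)–(F3) give the first bound.

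If $\nu_j\notin\mathcal M$, Lemma B.3 and (2.2) give $p_{j,n}\le(n+1)^{-3}$ for all large $n$, uniformly on a smaller neighbourhood.

If $\nu_j\in\mathcal M$, write $\theta=\sum_{a\ne j}\theta_a$, where each $\theta_a$ is zero or lies in $(0,\kappa(\nu_a,\mu_j))$. After shrinking $\epsilon$ and $\mathcal V$, Lemma B.6 gives $\mathbb P(F_a(n,y))\le n^{-\theta_a}$ for all large $n$, uniformly on $\mathcal V$. Multiply these bounds. ∎

### A.3 Proof of Theorem 3.2

(a) Let $\nu\in\mathcal M^K$ and let $j$ be sub-optimal. Let $Y(T)$ count the good rounds up to $T$ that pull $j$. In all of them the index is at least $\mu^*$, by (F1).

Almost surely every $Z_a$ is finite. Since $g(t)\to\infty$, Lemma B.3 shows that there are only finitely many safe rounds. Apart from finitely many, the rounds counted by $Y(T)$ therefore use $U^{\mathcal M}$, which is nondecreasing in $t$. Lemma B.5 gives
$$\limsup_{T\to\infty}Y(T)/\log T\le1/J(\nu_j,\mu^*)\quad\text{almost surely}.$$
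By (F2), $Y(T)/\log T\le C_{\Delta_j}+Z_j$ for $T\ge3$. The reverse Fatou lemma gives the same bound for $\mathbb EY(T)$. The remaining rounds contribute $O(\sqrt{\log T})$.

(b) Apply Proposition A.1 at $\nu'=\nu$, with $\theta$ tending to $\kappa_j(\nu)\wedge1$.

(c) Fix a sub-optimal $j$ and apply Proposition A.1 with $\theta>1$. Then $\Sigma_j(T,y)$ is bounded. Let $Y(T)$ count the good rounds up to $T$ that pull $j$ and are either safe rounds or model rounds with index at least $y$. By (F3), $\mathbb EN_j(T)\le\mathbb EY(T)+O(\sqrt{\log T})$.

Some arm lies outside $\mathcal M$, so by Lemma B.3 there are almost surely only finitely many model rounds. By (F1), (F2) and Lemma B.5, $\limsup Y(T)/\log T\le1/I_{\mathcal D}(\nu_j,\mu^*)$ almost surely. All counted rounds have index at least $y$, so (F2) again justifies the reverse Fatou lemma. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 3.4

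For Theorem 3.3(a), fix $\delta>0$. By Proposition A.1, each $\nu\in\mathcal N$ has a neighbourhood on which the optimal arm is unchanged and $R_T\le CT^{\gamma(\nu)+\delta}$. Take a finite subcover.

For the upper bound in (b), note that both $U^{\mathcal M}$ and $U^{\mathcal D}$ are at least the supremum of $m$ over $C_n(\kappa_*\log t)$. By (A.2), the probability that round $t$ is regular and arm $*$ has index below $\mu^*$ is at most $t^{-\kappa_*}$.

In the other regular rounds, the pulled arm has index at least $\mu^*$. At most $\log^2T$ of these pulls of a sub-optimal arm $j$ use an index $U$. The number $M_j$ that use $W$ satisfies $M_j\le196B\Delta_j^{-2}\log T$. Hence
$$\sum_j\Delta_jM_j\le14\sum_j\sqrt{BM_j\log T}\le14\sqrt{BKT\log T}.$$
Every other sub-optimal pull costs at most $2\sqrt B$. Adding the counts gives the stated bound.

For the lower bound, take $Q\in\mathcal M$ and $x\in m(\mathcal M)$ with $x>m(Q)$. Choose $P\in\mathcal D$ with $m(P)>x$ and $KL(Q,P)\le I_{\mathcal D}(Q,x)+\epsilon$. Let arm 1 have law $P$, and let all other arms have a model law of mean $x$. This instance has $\gamma\ge1-KL(Q,P)/J(Q,x)$. Thus $\sup\gamma\ge1-\kappa_*$, and Theorem 3.1 applies if $\kappa_*<1$.

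Also, $\mathcal D$ contains all mixtures $(1-p)P_0+pP_1$ of two laws with different means. Such arms can be generated from Bernoulli$(p)$ arms, so the $\Omega(\sqrt T)$ minimax bound for Bernoulli bandits [21] holds on $\mathcal D^K$.

For the corollary, $J\le I_{\mathcal M}$ gives $\kappa_j(\nu)\ge\kappa(\nu_*,\mu_j)\ge1$. In an exponential family,
$$d(y,\mu^*)\ge d(y,\mu_j)+d(\mu_j,\mu^*)\qquad(y<\mu_j),$$
and $d(y,\mu_j)$ is bounded over the model means $y<\mu_j$. So there $\kappa_j(\nu)>1$. Every neighbourhood of $\nu$ contains some $\mathcal N_h$, and Proposition A.1 gives both claims. ∎

### A.5 Proof of Theorem 3.5

Fix $0<\epsilon<s\wedge1$, and take $S$ and $\lambda$ from Section A.1. As the means are distinct, $j$ is the only optimal arm of $\lambda$. Put $T'=\lfloor T^{(s\wedge1)-\epsilon}\rfloor$. Let $\tau$ be the smaller of $T'$ and the first time at which the arms in $S$ have $\lceil\log^2T\rceil$ pulls in total. For $E=\{N_j(\tau)\ge T'/2\}$, the guarantee and Markov's inequality give $\mathbb P_\lambda(E)\to1$.

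Let $\lambda^T$ be $\lambda$ with arm $j$ replaced by $P_T$. The laws of the first $T'$ rounds under $\lambda$ and $\lambda^T$ differ in total variation by at most
$$\sqrt{2T'H^2(P_T,\nu_j)}\le T^{-\epsilon/2+o(1)}.$$
Therefore $\mathbb P_{\lambda^T}(E)\to1$. For $a\in S$ we have $N_a(\tau)\le\lceil\log^2T\rceil$, so $\mathbb E_{\lambda^T}N_a(\tau)\le\mathbb E_\lambda N_a(T')+o(1)$.

The instances $\lambda^T$ and $\nu^T$ differ only on $S$. Applying (A.1) to them gives
$$\mathbb E_{\nu^T}N_j(T)\ge\tfrac12T'\,\mathbb P_{\nu^T}(E)\ge(T')^{1-\kappa_j-\epsilon-o(1)}.$$
Let $\epsilon\to0$.

For the upper bound, $\nu^T\to\nu$, so Proposition A.1 applies for large $T$. For large $T$ and $T^{s+\epsilon}\le n\le T$, we have
$$H_n(P_T,\mathcal M)\ge H_k(P_T,\mathcal M)>2\sqrt{r_n/n}.$$
Lemma B.3 and (2.2) then give $p_{j,n}\le(n+1)^{-3}$. Hence
$$\mathbb E_{\nu^T}N_j(T)\le C\log T+C+C\sum_{n\le T^{(s+\epsilon)\wedge1}}n^{-\theta}.$$
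Let $\epsilon\to0$ and $\theta\to\kappa_j(\nu)$. ∎

## B Supporting lemmas

**Lemma B.1.** For $P\in\mathcal D$, $n\ge1$ and $t\ge2$, with probability at least $1-2t^{-3}$,
$$m(P)\le W_n(t)\le m(P)+14\sqrt{B\log t/n}.$$

*Proof.* Put $x=3\log t$ and $M=\sqrt{Bn/x}$. Truncation at $M$ changes the mean by at most $B/M$. By Bernstein's inequality, the truncated average is within $\sqrt{2Bx/n}+4Mx/(3n)$ of its expectation with probability at least $1-2e^{-x}$. The total error is at most $4\sqrt{Bx/n}\le7\sqrt{B\log t/n}$. ∎

**Lemma B.2.** Let $n_i\to\infty$, and let $P_i\to P$ be laws on $\mathbb R$.

(i) If $H_{n_i}(P_i',P_i)\to0$, then $P_i'\to P$.

(ii) If $Q_i\to Q$, then $\liminf KL_{n_i}(Q_i,P_i)\ge KL(Q,P)$.

*Proof.* Let $\phi_n$ map each cell of $\Pi_n$ to one of its points. For continuous $f$ with compact support, $f\circ\phi_n\to f$ uniformly. Such $f$ determine weak convergence to a probability law.

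In (i), the total variation distance on $\Pi_{n_i}$ tends to zero. So $\int f\circ\phi_{n_i}\,d(P_i'-P_i)\to0$, and $\int f\,dP_i'\to\int f\,dP$.

In (ii), the images of $Q_i$ and $P_i$ under $\phi_{n_i}$ converge to $Q$ and $P$. Their divergence is $KL_{n_i}(Q_i,P_i)$, and lower semicontinuity gives the claim. ∎

**Lemma B.3.** Suppose $P\in C_n(0)$. If $P\in\mathcal M$, the sample fits. If $H_n(P,\mathcal M)>2\sqrt{r_n/n}$, it does not.

Moreover, for each $P\in\mathcal D\setminus\mathcal M$ there are $k$ and $h>0$ such that $H_n(P',\mathcal M)\ge h$ for all $n\ge k$ and all $P'$ in a neighbourhood of $P$.

*Proof.* The condition $P\in C_n(0)$ gives $H_n^2(\hat P_n,P)\le r_n/(2n)$. This proves the first claim, and the triangle inequality proves the second. If the last claim failed, there would be $n_i\to\infty$, $P_i\to P$ and $Q_i\in\mathcal M$ with $H_{n_i}(Q_i,P_i)\to0$. Then $Q_i\to P$ by Lemma B.2, although $\mathcal M$ is closed. ∎

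**Lemma B.4.** For each $\epsilon>0$ there is $C_\epsilon$ with the following property. If $t\ge2$, $n\ge C_\epsilon\log t$ and $P\in C_n(0)$, then $U_n^{\mathcal D}(t)<m(P)+\epsilon$. If the sample fits, then also $U_n^{\mathcal M}(t)<m(P)+\epsilon$.

*Proof.* Otherwise there is a sequence of counterexamples with $n_i/\log t_i\to\infty$ and, by compactness, $P_i\to P$. By Lemma B.2(i) the empirical laws converge to $P$. By the same lemma, so do the fitted laws $\hat Q_i$ and any laws chosen from $C_{n_i}(\log t_i)$.

Since $m$ is continuous, every supremum of $m$ in the two indices is eventually at most $m(P)+\epsilon/2$. Along any subsequence that fits, $P\in\mathcal M$ and $J(\hat Q_i,m(P)+\epsilon/2)$ has a positive limit. So eventually $V_{n_i}(t_i)\le m(P)+\epsilon/2$ as well. As $m(P_i)\to m(P)$, this is a contradiction. ∎

**Lemma B.5.** Let an arm have law $P\in\mathcal D$, and let $x>m(P)$ and $\epsilon>0$. Almost surely there is $n_0$ such that, for all $n\ge n_0$ and $T\ge2$:

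(i) $U_n^{\mathcal D}(T)\ge x$ implies $n\le(1/I_{\mathcal D}(P,x)+\epsilon)\log T$.

(ii) If $P\in\mathcal M$, $x\in m(\mathcal M)$ and the sample fits, then $U_n^{\mathcal M}(T)\ge x$ implies $n\le(1/J(P,x)+\epsilon)\log T$.

*Proof.* Almost surely $\hat P_n\to P$. For $\mathcal F\in\{\mathcal M,\mathcal D\}$ put
$$A_n^{\mathcal F}=\inf\{KL_n(\hat P_n,P'):P'\in\mathcal F,\ m(P')\ge x-1/n\}-r_n/n.$$
Compactness and Lemma B.2(ii) give $\liminf A_n^{\mathcal F}\ge I_{\mathcal F}(P,x)>0$. If $U_n^{\mathcal D}(T)\ge x$, then $nA_n^{\mathcal D}\le\log T$, which proves (i).

If $U_n^{\mathcal M}(T)\ge x$, then one of the following holds:
$$nJ(\hat Q_n,x)\le\log T,\qquad nA_n^{\mathcal M}\le\log T,\qquad nA_n^{\mathcal D}\le\kappa_*\log T.$$
Lemma B.2(i) gives $\hat Q_n\to P$, so $J(\hat Q_n,x)\to J(P,x)$. Both $1/I_{\mathcal M}(P,x)$ and $\kappa_*/I_{\mathcal D}(P,x)$ are at most $1/J(P,x)$. Each case therefore gives (ii). ∎

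**Lemma B.6.** Let $P\in\mathcal D$, $x\in m(\mathcal M)$ and $0<\theta<\kappa(P,x)$. There are $\epsilon>0$, $t_0$ and a neighbourhood of $P$ such that an arm with law $P'$ in this neighbourhood satisfies
$$\mathbb P\big(F(t,x+\epsilon)\big)\le t^{-\theta}\qquad(t\ge t_0),$$
where $F$ is the event in (F3).

*Proof.* By (A.2), it suffices to choose them so that every sample of size $n$ witnessing $F(t,x+\epsilon)$ has $P'\notin C_n(\theta\log t)$.

Suppose this is impossible. Then there are $P_i\to P$, $t_i\to\infty$, $y_i\to x$, and samples witnessing $F(t_i,y_i)$ for the law $P_i$, of sizes $n_i\ge g(t_i)$, whose empirical laws satisfy
$$KL_{n_i}(\hat P_i,P_i)\le\frac{\theta\log t_i+r_{n_i}}{n_i}.\tag{B.1}$$
These samples fit, and $n_i\to\infty$. Pass to a subsequence along which the fitted laws $\hat Q_i$ converge to some $Q\in\mathcal M$, and the same alternative in the definition of $F$ always holds. By Lemma B.2, $\hat P_i\to Q$, and the lower limit of the left side of (B.1) is at least $KL(Q,P)$.

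*Case 1: $n_i>\log^2t_i$ and $m(P_i)<y_i$.* The right side of (B.1) tends to zero, so $P=Q\in\mathcal M$. Also $m(P)\le x$. Thus $\kappa(P,x)=0$, a contradiction.

*Case 2: $V_{n_i}(t_i)<y_i$.* Then $n_iJ(\hat Q_i,y_i)>\log t_i$. By (B.1) and the continuity of $J$,
$$KL(Q,P)\le\theta J(Q,x).$$
If $m(Q)<x$, this contradicts $\theta<\kappa(P,x)$.

If $m(Q)\ge x$, then $J(Q,x)=0$, so $P=Q\in\mathcal M$. Since $\kappa(P,x)>0$, we must have $m(Q)>x$. But then $m(\hat Q_i)>y_i$ for large $i$, so $J(\hat Q_i,y_i)=0$. This contradicts $n_iJ(\hat Q_i,y_i)>\log t_i$. ∎
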